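# A short proof of the covering theorem for probability box propagation through neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based verification with probability boxes (p-boxes) replaces each set of admissible input distributions by a finite covering. Chwiałkowski, Goubault and Putot [2] justified this by showing that an $L$-Lipschitz network turns $\varepsilon$-coverings of its $n$ independent inputs into an $nL\varepsilon$-covering of each output. Their proof combines three lemmas on the Wasserstein distance with a quoted formula for that distance on the line.

We prove the same theorem by a single calculation on distribution functions. It uses only inverse transform sampling and the fact that $|a-b|$ is the length of the interval between $a$ and $b$. The constant is unchanged and is optimal, and no assumption is placed on the input distributions beyond independence.

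**Keywords:** Probability boxes · Neural network verification · Coverings.

## 1 Introduction

A neural network used in a safety-critical system receives noisy inputs, and the distribution of the noise is seldom known exactly. Probability boxes [6] model this situation by a set of cumulative distribution functions (CDFs). Goubault and Putot [8] propagate enclosures of such sets through ReLU networks, and [10] treats uncertain dependence between the inputs. Chwiałkowski, Goubault and Putot [2] instead propagate finitely many representative distributions. Their main result [2, Theorem 1] bounds the information lost by doing so.

The hypothesis and the conclusion of that theorem both concern $L^1$ distances between one-dimensional CDFs. The proof in [2] converts these to Wasserstein distances and back, using the formula $W_1(A,B)=\|F_A-F_B\|_1$ of Dall'Aglio [4] and Vallender [11], which it states without proof. In between, it applies three lemmas: subadditivity over coordinates, proved with optimal couplings and then iterated; stability under Lipschitz maps; and monotonicity under projection. To our knowledge, this is the only published proof.

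Its intermediate steps have counterparts elsewhere. The Wasserstein distance between vectors with the same dependence structure is computed in [3] and [1, Proposition 1.1]. Its behaviour under Lipschitz maps is treated in [5, Theorem 3.2] and [7]. Citing these results shortens the text of the argument, but it still rests on their proofs and on the one-dimensional formula.

In this work we show that the whole theorem needs only one line more than the classical proof of that formula. We generate each input and its representative from the same uniform variable, and insert the Lipschitz inequality between two uses of an elementary integral identity. No distance between multivariate distributions is introduced, and there is no infimum over couplings, no existence theorem and no induction.

The ingredients are not new. The construction is the quantile coupling, known in simulation as common random numbers, and [1] uses it coordinate by coordinate as we do. The identity is the one behind the formula of [4,11]. Our contribution is to derive the covering theorem directly from these two facts.

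### 1.1 Notation

- Bold letters denote vectors, and $[n]=\{1,\dots,n\}$.
- The CDF of a real random variable $A$ is $F_A(t)=\mathbb P(A\le t)$. The indicator of a condition is $\mathbf 1\{\cdot\}$.
- For vectors, $\|\mathbf x\|_1=\sum_i|x_i|$. For CDFs, $\|F-G\|_1=\int_{\mathbb R}|F(t)-G(t)|\,dt$.

## 2 Problem Statement

Let $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ be a neural network, or any other map, such that

$$\|f(\mathbf x)-f(\mathbf x')\|_1\le L\,\|\mathbf x-\mathbf x'\|_1\qquad\text{for all }\mathbf x,\mathbf x'\in\mathbb R^n. \tag{1}$$

The $i$-th input is described by a set $\mathcal X_i$ of CDFs.

**Definition 1 (Marginal output set).** For $j\in[m]$, the set $\mathcal Y_j$ consists of the CDFs of the variables $f_j(X_1,\dots,X_n)$, where $X_1,\dots,X_n$ are independent and $F_{X_i}\in\mathcal X_i$ for every $i$.

The problem is to approximate every element of $\mathcal Y_j$ in $\|\cdot\|_1$ while propagating only selected elements of each $\mathcal X_i$.

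## 3 Preliminaries

In applications, $\mathcal X_i$ is a *p-box*, the set of CDFs lying between two given CDFs, or a *parametric p-box*, a family $\{F_\theta:\theta\in\Theta_0\}$. We allow arbitrary sets of CDFs, which includes both cases.

**Definition 2 (Covering [2]).** A subset $\hat{\mathcal X}$ of a set $\mathcal X$ of CDFs is an *$\varepsilon$-covering* if every $F\in\mathcal X$ satisfies $\|F-\hat F\|_1\le\varepsilon$ for some $\hat F\in\hat{\mathcal X}$.

**Propagation.** Given coverings $\hat{\mathcal X}_1,\dots,\hat{\mathcal X}_n$, Algorithm 1 of [2] runs through the tuples in $\hat{\mathcal X}_1\times\dots\times\hat{\mathcal X}_n$. For each tuple it feeds independent inputs with these CDFs to $f$ and records the distribution of each output. We write $\hat{\mathcal Y}_j$ for the resulting set of CDFs of the $j$-th output. It is given by Definition 1 with $\hat{\mathcal X}_i$ in place of $\mathcal X_i$.

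As in the proof of [2, Theorem 1], these are the exact output CDFs. The error made in estimating them from samples is a separate term, discussed in Section 5.2.

## 4 Main theoretical result

**Theorem 1 ([2, Theorem 1]).** *Suppose that $f$ satisfies (1) and that $\hat{\mathcal X}_i$ is an $\varepsilon$-covering of $\mathcal X_i$ for each $i\in[n]$. Then $\hat{\mathcal Y}_j$ is an $nL\varepsilon$-covering of $\mathcal Y_j$ for each $j\in[m]$.*

We use two elementary facts.

**Distance as an integral.** For real $a,b$, the function $t\mapsto|\mathbf 1\{a\le t\}-\mathbf 1\{b\le t\}|$ is the indicator of an interval of length $|a-b|$. Hence, by Tonelli's theorem, any real random variables $A,B$ on a common probability space satisfy

$$\mathbb E|A-B|=\int_{\mathbb R}\mathbb E\,\big|\mathbf 1\{A\le t\}-\mathbf 1\{B\le t\}\big|\,dt. \tag{2}$$

The integrand is nonnegative, so no moment assumption is needed.

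**Inverse transform.** For a CDF $F$ and $u\in(0,1)$, the set $\{t:F(t)\ge u\}$ is a closed half-line, because $F$ is nondecreasing and right-continuous with limits $0$ and $1$. Calling its left endpoint $F^{-1}(u)$, we have

$$F^{-1}(u)\le t\iff u\le F(t). \tag{3}$$

*Proof (of Theorem 1).* Since $\hat{\mathcal X}_i\subseteq\mathcal X_i$ for all $i$, we have $\hat{\mathcal Y}_j\subseteq\mathcal Y_j$. Take an element of $\mathcal Y_j$, arising from CDFs $F_i\in\mathcal X_i$, and choose $\hat F_i\in\hat{\mathcal X}_i$ with $\|F_i-\hat F_i\|_1\le\varepsilon$. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and set

$$X_i=F_i^{-1}(U_i),\qquad \hat X_i=\hat F_i^{-1}(U_i),\qquad Y=f_j(\mathbf X),\qquad \hat Y=f_j(\hat{\mathbf X}).$$

Each of $\mathbf X$ and $\hat{\mathbf X}$ has independent coordinates, with CDFs $F_i$ and $\hat F_i$ respectively by (3). So $F_Y$ is the given element of $\mathcal Y_j$, and $F_{\hat Y}\in\hat{\mathcal Y}_j$.

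Again by (3), the indicators $\mathbf 1\{X_i\le t\}$ and $\mathbf 1\{\hat X_i\le t\}$ differ exactly when $U_i$ falls between $F_i(t)$ and $\hat F_i(t)$. This event has probability $|F_i(t)-\hat F_i(t)|$. Therefore

$$
\begin{aligned}
\|F_Y-F_{\hat Y}\|_1
&=\int_{\mathbb R}\Big|\mathbb E\big[\mathbf 1\{Y\le t\}-\mathbf 1\{\hat Y\le t\}\big]\Big|\,dt\\
&\le \mathbb E|Y-\hat Y| &&\text{by } |\mathbb E Z|\le\mathbb E|Z| \text{ and (2)}\\
&\le L\sum_{i=1}^n\mathbb E|X_i-\hat X_i| &&\text{by (1)}\\
&= L\sum_{i=1}^n\int_{\mathbb R}|F_i(t)-\hat F_i(t)|\,dt &&\text{by (2)}\\
&\le nL\varepsilon. &&\square
\end{aligned}
$$

**The constant is optimal.** Take the ReLU network $f(\mathbf x)=L\max(0,x_1+\dots+x_n)$. Let each $\mathcal X_i$ be the p-box of all distributions on $[0,\varepsilon]$. The point mass at $0$ alone is an $\varepsilon$-covering of $\mathcal X_i$, and it propagates to the point mass at $0$. The output set also contains the point mass at $nL\varepsilon$, which lies at distance exactly $nL\varepsilon$ from it.

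## 5 Practical considerations

The proof of Theorem 1 is complete and does not depend on this section.

### 5.1 Local constants and dependent inputs

The calculation also bears on two directions raised in [2, Section 9].

**Local constants.** Inequality (1) is used once, for one output, at the points $\mathbf X$ and $\hat{\mathbf X}$. Suppose that all distributions in $\mathcal X_i$ are supported in an interval $S_i$, and that

$$|f_j(\mathbf x)-f_j(\mathbf x')|\le\sum_{i=1}^n L_{ji}\,|x_i-x_i'|\qquad\text{on }S_1\times\dots\times S_n.$$

Both points lie in this box almost surely. The same lines then show that $\varepsilon_i$-coverings of the inputs give a $\big(\sum_i L_{ji}\varepsilon_i\big)$-covering of $\mathcal Y_j$.

**Dependent inputs.** The displayed calculation does not use independence of the $U_i$. We may give $(U_1,\dots,U_n)$ any joint distribution with uniform marginals, that is, any copula. Theorem 1 therefore holds with the same constant when $\mathcal Y_j$ and $\hat{\mathcal Y}_j$ are both defined with one fixed copula in place of independence.

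### 5.2 Empirical CDFs

An implementation estimates each element of $\hat{\mathcal Y}_j$ by the empirical CDF of $s$ independent samples. This requires an additional error term. For example, let $f$ be the identity on $\mathbb R$, and let $\mathcal X_1=\hat{\mathcal X}_1$ contain only the uniform distribution on $[0,1]$. Then $\varepsilon$ may be arbitrarily small, while the empirical CDF of one sample is at distance at least $1/4$ from the true CDF.

The additional term is obtained as in [2, Theorem 3]. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [9] states that the empirical CDF $G_s$ of $s$ independent samples from a CDF $G$ satisfies

$$\mathbb P\Big(\sup_t|G_s(t)-G(t)|>\delta\Big)\le 2e^{-2s\delta^2}\qquad\text{for all }\delta>0.$$

Suppose that all distributions in $\mathcal Y_j$ are supported in $[a_j,b_j]$. For $G\in\hat{\mathcal Y}_j$ we then have $\|G_s-G\|_1\le(b_j-a_j)\sup_t|G_s(t)-G(t)|$ almost surely. By Theorem 1 and the triangle inequality, any given element of $\mathcal Y_j$ lies within

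$$nL\varepsilon+(b_j-a_j)\delta$$

of a computed empirical CDF, with probability at least $1-2e^{-2s\delta^2}$. If $N=\prod_i|\hat{\mathcal X}_i|$ tuples are propagated, a union bound gives this for all elements and all outputs simultaneously, with probability at least $1-2mNe^{-2s\delta^2}$.

## 6 Conclusions

The covering theorem of [2] follows from one integral identity, applied at the output and at the inputs, with the Lipschitz inequality in between. This calculation replaces the three Wasserstein lemmas and the quoted one-dimensional formula of the original proof. It also shows that the Lipschitz bound is needed only on the range of the inputs, and that independence can be replaced by any fixed copula.
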